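# The ℓ^p Description of Phaseless Reconstruction, 0 < p < 1, Extends to Complex Frames Exactly When p Is Rational

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a real frame and every 0 ≤ p < 1, Balan, Casazza and Edidin identified the signals having prescribed coefficient magnitudes with the minimizers of an ℓ^p quasinorm under a linear constraint. We determine the exponents for which this can be done for complex frames. If p is a nonzero rational, every complex frame of M vectors has a dictionary with L(p)M columns whose ℓ^p minimizers are mapped linearly and bijectively onto these signals. If p is zero or irrational, no finite dictionary has this property, because a complex ℓ^p problem then has finitely many minimizers. If p is zero or transcendental and the dimension is at least two, a fixed dictionary with linear input and output maps cannot return even one representative of a generic signal.**

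***Index Terms*— complex frames, phase retrieval, sparse representation, Positivstellensatz**

## I. Introduction

Balan, Casazza and Edidin [1] showed that recovering a real signal from the magnitudes of its frame coefficients is a problem of sparse representation type. Their proof gives the following statement.

**Theorem 1.1 ([1]):** For every frame $f_1,\dots,f_M$ of $\mathbb R^N$ there are real matrices $A,B,R$, where $A$ has $2M$ columns, with the following property. If $0\le p<1$ and $a$ is the vector of coefficient magnitudes of some signal, then $R$ maps the set
$$\operatorname*{argmin}_{Au=Ba}\|u\|_p \tag{1}$$
bijectively onto the set of signals with magnitudes $a$. ◊

The construction splits each coefficient into its positive and negative parts, and so it is confined to real frames. In this note we ask whether any complex dictionary $A$, of any finite size, does the same for a complex frame. The two signs must then be replaced by a circle of phases, and (1) must have a whole curve of global minimizers. Over the reals this never happens, since concavity forces every minimizer to be a basic solution (see [8]).

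We show that over the complex numbers the answer depends on the arithmetic of the exponent. Theorem 1.1 extends to all complex frames if $p$ is a nonzero rational, and to none otherwise.

Other optimization formulations of complex phase retrieval are of a different kind. The $\ell^1$ and $\ell^p$ programs of [10], [15] concern sparse signals and keep the nonlinear magnitude constraints. PhaseLift [5] is a semidefinite relaxation that is exact for suitable frames. PhaseMax [3], [9] is dual to an $\ell^1$ problem but needs an approximation of the signal. A circle of extremals does occur for the first Taylor coefficient in the Hardy space $H^p$, $p<1$ (see [4]). That example suggested our construction, but its objective is a rotation invariant integral, whereas (1) requires a finite sum. Related finiteness questions for critical points of potentials are studied in [7], [13]. We know of no earlier result deciding whether a complex problem (1) can have infinitely many solutions.

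## II. Notations

Let $F=[f_1|\cdots|f_M]$ be the matrix of a frame of $\mathbb C^N$. Put $G=(FF^*)^{-1}F$ and $P=F^*G$, so that $GF^*=I$ and $P$ is the projection onto $\operatorname{Ran}F^*$. Let $\mathbb T$ be the unit circle, and define
$$\mathbb M:\mathbb C^N\to\mathbb R^M,\qquad \mathbb M(x)=|F^*x|.$$
We do not pass to a quotient, so $\mathbb M^{-1}(a)$ is a union of orbits $\mathbb Tx$.

For a complex matrix $A$, let $\operatorname{Sol}_p(A,\alpha)$ be the set of minimizers of $\|u\|_p$ among complex solutions of $Au=\alpha$. Here $\|u\|_0$ counts nonzero entries. We write $\delta_s$ for evaluation of a function at $s$, and $z^*=1/\bar z$ for reflection in $\mathbb T$. The values of constants $c,C$ may change from line to line. Standard facts on places, integrality and linear disjointness can be found in [12].

## III. Main Result

**Theorem 3.1:** Let $0\le p<1$.

1) Suppose $p$ is a nonzero rational. There is an integer $L=L(p)$ such that every frame of $M$ vectors in $\mathbb C^N$ has complex matrices $A,B,R$, where $A$ has $LM$ columns, with the following properties. For $a\ge0$, the minimum in (1) is at least $\|a\|_p$, with equality if and only if $a\in\operatorname{Ran}\mathbb M$. In that case $R$ maps $\operatorname{Sol}_p(A,Ba)$ bijectively onto $\mathbb M^{-1}(a)$.

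2) Suppose $p$ is zero or irrational. Then $\operatorname{Sol}_p(A,\alpha)$ is finite for all complex $A,\alpha$. In particular, no map sends it onto $\mathbb M^{-1}(a)$ for a nonzero $a\in\operatorname{Ran}\mathbb M$.

3) Suppose $p$ is zero or transcendental, and $N\ge2$. For every frame and all complex matrices $A,B,R$, the set
$$\{x\ ;\ Ru\in\mathbb Tx\text{ for some }u\in\operatorname{Sol}_p(A,B\,\mathbb M(x))\} \tag{2}$$
is nowhere dense and has measure zero. ◊

The proof has two ingredients. Parts 2) and 3) use the method of logarithmic differentials of Ax [2]. Part 1) uses the following inequality, which is proved in Section IV.

**Proposition 3.2:** Let $0<p<1$ be rational. There are a finite dimensional space $\mathcal V$ of rational functions of $t$ without poles on $\mathbb T$, containing $1$ and $t$, and elements $g_1,\dots,g_L\in\mathcal V$, such that
$$\sum_{j=1}^L|\Lambda(g_j)|^p\ge|\Lambda(1)|^p \tag{3}$$
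for every complex linear functional $\Lambda$ on $\mathcal V$. Equality holds if and only if $\Lambda=c\,\delta_s$ with $c\in\mathbb C$ and $s\in\mathbb T$. ◊

**Proof of Theorem 3.1**

*(1) Proof of part 1).*

By the equality case of (3), the map $\Lambda\mapsto(\Lambda(g_j))_j$ is injective. Write its range as $\ker A_0$. Choose row vectors $\ell_0,\ell_1$ that return $\Lambda(1)$ and $\Lambda(t)$ on this range, and set
$$A=\begin{bmatrix}I\otimes\ell_0\\ (I-P)\otimes\ell_1\\ I\otimes A_0\end{bmatrix},\qquad Ba=\begin{bmatrix}a\\0\\0\end{bmatrix},\qquad R=G\otimes\ell_1 .$$
A feasible $u$ is the same as a list of functionals $\Lambda_1,\dots,\Lambda_M$ with $\Lambda_k(1)=a_k$ and $(\Lambda_k(t))_k=F^*x$ for some $x$. This $x$ equals $Ru$.

By (3), $\|u\|_p\ge\|a\|_p$, with equality exactly when every $\Lambda_k$ has the form $a_k\delta_{s_k}$. Then $\mathbb M(x)=a$. Conversely, each $x\in\mathbb M^{-1}(a)$ determines exactly one list of this form, through $a_ks_k=(F^*x)_k$.

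*(2) Analytic families of solutions.*

The sets in parts 2) and 3) are definable in the real exponential field. We use two properties of this structure [6]. Definable families of nonempty sets have definable selections. The domain of a definable map splits into finitely many analytic cells, on each of which the map is analytic.

Let $0<p<1$ and $q=p/2$. Let $u$ and $\alpha$ be real analytic maps on an open Euclidean ball $\mathcal X$. Assume that $u\in\operatorname{Sol}_p(A,\alpha)$ at each point and that $u$ has constant nonempty support. Delete the columns of $A$ outside the support, and then the redundant equations. Put
$$r_j=u_j\bar u_j,\qquad m_j=r_j^q,\qquad w_j=m_j/r_j .$$
Stationarity says that $(m_j/u_j)_j$ lies in the row space of $A$. Equivalently,
$$u=D^{-1}A^*(AD^{-1}A^*)^{-1}\alpha,\qquad D=\operatorname{diag}(w). \tag{4}$$

Let $\mathcal K$ be the fraction field of the ring of complex valued real analytic functions on $\mathcal X$. Let $\Omega$ be the $\mathcal K$-space of Kähler differentials of $\mathcal K$ over $\mathbb C$. Recall that the span of $dy_1,\dots,dy_k$ has dimension $\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_k)$. For $y\in\mathbb C$ define
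$$\theta_j(y)=\frac{dm_j}{m_j}-y\,\frac{dr_j}{r_j},\qquad \operatorname{rk}(y)=\dim_{\mathbb C}\operatorname{span}_{\mathbb C}\{\theta_j(y)\}.$$
Each partial derivative $\partial$ gives a linear form $df\mapsto\partial f$ on $\Omega$, and this form annihilates every $\theta_j(q)$. We need two facts from [2].

(a) *The $\mathbb C$-linear relations among logarithmic differentials are spanned by rational ones.* Consequently $\operatorname{rk}(y)$ is the rank of $X-yY$ for two rational matrices $X,Y$.

(b) *The $\mathcal K$-linear relations among the $\theta_j(q)$ are spanned by constant ones.* Indeed, let $\partial$ act on $\Omega$ by $f\,dg\mapsto\partial f\,dg+f\,d\partial g$. This action sends $dg/g$ to $d(\partial g/g)$, so it kills $\theta_j(q)$. The space of relations is therefore stable under every $\partial$, and its reduced echelon basis is constant.

*(3) Proof of part 2).*

For $p=0$ a minimizer is supported on independent columns, so it is determined by its support.

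Let $p$ be irrational, and suppose that $\operatorname{Sol}_p(A,\alpha)$ is infinite. We obtain a nonconstant family as above, with $\mathcal X$ an interval and $\alpha$ constant. By (4), $m$ is not constant.

Since $A\,du=0$ in $\Omega$, stationarity gives $\sum m_j\,du_j/u_j=0$. The same holds for $\bar u$. Moreover $\sum m_j$ is constant. Hence $\sum m_j\theta_j(q)=0$. Let $E$ be the complex span of the values of the vector $m$. It is closed under conjugation, and (b) gives
$$\sum_jc_j\theta_j(q)=0\qquad\text{for all }c\in E. \tag{5}$$

Let $\Omega'$ be the $\mathcal K$-span of all $dm_j$ and $dr_j$. The form $df\mapsto\partial f$ is nonzero on $\Omega'$ and kills the $\theta_j(q)$. Thus $\dim\Omega'>\operatorname{rk}(q)$ by (b).

Since $q$ is irrational, (a) provides $q'\notin\{0,q\}$ with $\operatorname{rk}(q')=\operatorname{rk}(q)$. If $q$ is algebraic we take one of its other conjugates, and otherwise we take another transcendental number. So there is a nonzero $\mathcal K$-linear form $\eta$ on $\Omega'$ that kills all $\theta_j(q')$. Put $\eta_j=\eta(dr_j/r_j)$. Then $\eta(dm_j)=q'm_j\eta_j$, and the $\eta_j$ are not all zero.

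Applying $\eta$ to (5) gives $\sum c_j\eta_j=0$ for all $c\in E$. Applying $\eta\circ d$ to the linear equations that define $E$ gives $(m_j\eta_j)_j\in E\otimes\mathcal K$. Evaluate at a point where the $\eta_j$ are defined and not all zero, and take $c_j=m_j\bar\eta_j$. We get $\sum m_j|\eta_j|^2=0$, a contradiction.

*(4) Proof of part 3).*

By cell decomposition it suffices to show that (2) has empty interior. Suppose not. On some ball $\mathcal X\subset\mathbb C^N$ the map $a=\mathbb M(x)$ is analytic, and there is an analytic solution $u$ of constant support with $(Ru)(Ru)^*=xx^*$. We claim that
$$(Ya)(Ya)^*=xx^*\quad\text{on }\mathcal X \tag{6}$$
for a constant matrix $Y$. For $p=0$ this is immediate, because $u$ is then linear in $a$.

Let $p$ be transcendental. The field $\mathcal K_0=\mathbb C(x,\bar x,a)$ has transcendence degree $2N$. By (4), $\mathcal K_0(w)$ contains all $m_j$ and $r_j$. No nonzero combination of the differentials of the $2N$ real coordinates is killed by all partial derivatives. Using (b) and then (a), we find
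$$\operatorname{trdeg}\mathcal K_0(w)\ \ge\ 2N+\operatorname{rk}(q)\ \ge\ 2N+\operatorname{rk}(1)\ \ge\ 2N+\operatorname{trdeg}\mathbb C(w).$$
The last step holds because $\theta_j(1)=dw_j/w_j$. So $\mathcal K_0$ and $\mathbb C(w)$ are algebraically independent over the algebraically closed field $\mathbb C$, and hence linearly disjoint.

Insert (4) into $(Ru)(Ru)^*=xx^*$ and clear the denominators, which do not vanish for positive $w$. The result is a system of polynomial equations in $w$ over $\mathcal K_0$. By linear disjointness, these equations remain true when $w$ is replaced by its value at one point of $\mathcal X$. This proves (6).

In (6) we may discard zero frame vectors and merge parallel ones. The $a_k^2$ are then pairwise coprime, squarefree, nonconstant polynomials in $(x,\bar x)$. So $1$ and the products $a_ka_l$, $k<l$, are linearly independent over $\mathbb C(x,\bar x)$. The columns of $Y$ must therefore satisfy $y_ky_l^*+y_ly_k^*=0$ for $k\ne l$, which forces $\operatorname{rank}Y\le1$. But (6) gives $\mathcal X\subset\operatorname{Ran}Y$, and $N\ge2$. Q.E.D. ◊

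**Remark 1:** The dictionary of Theorem 1.1 serves all $p<1$ at once. Part 2) shows that no complex dictionary serves an interval of exponents. The exponent $p=1$ is excluded as well, since its solution sets are convex, while $\mathbb M^{-1}(a)$ contains $\pm x$ and not $0$.

**Remark 2:** The curves of solutions in part 1) do not come from rotating the entries of $u$. By (4), two solutions with the same moduli coincide.

**Remark 3:** Part 3) says that fixing the global phase does not help when $p$ is zero or transcendental. For nonzero rational $p$ the phase can be fixed by adding the equation $\Lambda_1(t)=a_1$. We do not know whether part 3) holds for algebraic irrational $p$.

**Corollary 3.3:** Let $0<p<1$ be rational, and take $A,B$ from part 1). The frame determines every signal up to a global phase if and only if $\operatorname{Sol}_p(A,Ba)$ is a simple closed curve for every nonzero $a\in\operatorname{Ran}\mathbb M$.

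## IV. Proof of Proposition 3.2

For a function $g$ without zeros on $\mathbb T$, define its *kernel*
$$K_g(s,t)=|g(s)|^p\,\frac{g(t)}{g(s)},\qquad s\in\mathbb T .$$
For a real measure $W$ on such functions, put
$$K_W=\int K_g\,dW(g),\qquad J_W(\Lambda)=\int|\Lambda(g)|^p\,dW(g).$$
We call $W$ *balanced* if $K_W$ is constant. This makes every $\delta_s$ a critical point of $J_W$ on the hyperplane $\Lambda(1)=1$. We write $[g]$ for a unit point mass and multiply measures by the rule $[g][g']=[gg']$. Then $K_{WW'}=K_WK_{W'}$.

We need a positive, finitely supported, balanced $W$ for which the $\delta_s$ are the only global minimizers. Subsections A and B produce many balanced measures. Subsections C and D give lower bounds for $J_W$, and Subsection E combines them.

### A. The algebra of kernels

Write $p/2=\kappa/b$ with positive integers $\kappa<b$. Let $S_0$ be a rectangular $(2b+4)\times(2b+4)$ grid in the open unit disc, containing $0$. It has the following *grid property*: a polynomial in $(z,w)$ of degree at most $2b$, over any commutative $\mathbb C$-algebra, is zero if it vanishes at $(z,\bar z)$ for all but three $z\in S_0$. To see this, multiply by three factors $z-z_i$ and pass to real coordinates.

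Let $S=S_0\cup S_0^*$, and let $\mathcal U$ be the algebra of rational functions with poles in $S$. Put $g^*(t)=\overline{g(t^*)}$ and $\mathcal O=\mathcal U\otimes\mathcal U\subset\mathbb C(s,t)$. For $z\in S_0$ put
$$\omega_z=\frac{1-\bar zt}{t-z},\qquad \omega_{z^*}=1/\omega_z .$$
These functions have modulus one on $\mathbb T$. Their positive powers, together with $1$, form a basis of $\mathcal U$.

An *atom* is a $g\in\mathcal U$ without zeros on $\mathbb T$ such that $|g|^p$ agrees on $\mathbb T$ with an element of $\mathcal U$. Its kernel is a rational function. Each $\omega_z$ is an atom. So is $\phi^b$ whenever $\phi\in\mathcal U$ has no zeros on $\mathbb T$, and
$$K_{\phi^b}=\phi^*(s)^\kappa\,\phi(s)^{\kappa-b}\,\phi(t)^b. \tag{7}$$
This is where rationality enters. From now on, *finite measure* means a finitely supported measure on atoms.

Let $\Gamma$ be the group of atoms whose reciprocals are atoms. Modulo constants it is a subgroup of $\mathbb Z^{|S|-1}$. Fix finitely many $\gamma_i\in\Gamma$ that generate it as a monoid, modulo constants. Let $\mathcal R\subset\mathcal O$ be the real span of the $K_g$, $g\in\Gamma$. It is a real algebra.

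Let $\mathcal L$ be the set of $\xi\in\mathcal O$ such that, for $s\in\mathbb T$,
$$\xi(s,s)\in\mathbb R,\qquad is\,(\partial_s\xi+\partial_t\xi)(s,s)=p\operatorname{Re}\big(is\,\partial_t\xi(s,s)\big). \tag{8}$$
These conditions are preserved by products and real linear combinations. They hold for the kernel of every atom, and for
$$\lambda(\psi)=\psi(t)-\psi(s)+\tfrac p2(\psi+\psi^*)(s),\qquad\psi\in\mathcal U .$$
Note that $K_{\exp\psi}=\exp\lambda(\psi)$.

Let $\psi_1,\dots,\psi_n$ be the functions $(\omega_z+\omega_z^{-1})/2$ and $(\omega_z-\omega_z^{-1})/2i$, $z\in S_0$, divided by $|S_0|^{1/2}$. They are real on $\mathbb T$, they generate $\mathcal U$, and $\sum\psi_j^2=1$. For $y\in\mathbb R^{2n}$ put
$$\zeta_j(y)=y_j+i\sqrt{1-p}\;y_{n+j},\qquad \psi_y=\sum_j\zeta_j(y)\psi_j .$$
Define $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_{2n})$ by $\lambda(\psi_y)=y\cdot\boldsymbol\lambda$. If $\psi=\psi^*$, expansion gives $\lambda(\psi)^2+(1-p)\lambda(i\psi)^2=p\lambda(\psi^2)$. Therefore
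$$\lambda_1^2+\dots+\lambda_{2n}^2=p^2. \tag{9}$$

**Lemma 4.1:** $\mathcal R=\mathcal L=\mathbb R[\boldsymbol\lambda]$. ◊

**Proof.** A real subalgebra $\mathcal B\subset\mathcal L$ equals $\mathcal L$ as soon as

(i) $\mathcal B+i\mathcal B=\mathcal O$, and

(ii) $(t-s)^2\in\mathcal B\cap i\mathcal B$.

Indeed, (i) makes $\mathcal B\cap i\mathcal B$ an ideal of $\mathcal O$, and (8) gives $\mathcal L\cap i\mathcal L=(t-s)^2\mathcal O$. If $\xi_1+i\xi_2\in\mathcal L$ with $\xi_1,\xi_2\in\mathcal B$, then $i\xi_2\in\mathcal L\cap i\mathcal L\subset\mathcal B$.

For $\mathbb R[\boldsymbol\lambda]$, condition (i) holds because $\psi_j(s)$ and $\psi_j(t)$ are complex combinations of $\lambda(\psi_j)$ and $\lambda(i\psi_j)$. Condition (ii) follows from the identities
$$\sum_\psi\lambda(i\psi)^2=\frac{(t-s)^2}{st},\qquad 2\sum_\psi\lambda(\psi)\lambda(i\psi)=-i(2-p)\frac{(t-s)^2}{st},$$
in which $\psi$ runs over $(t+t^{-1})/2$ and $(t-t^{-1})/2i$.

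*Condition (i) for $\mathcal R$.* Put $\mathcal R_{\mathbb C}=\mathcal R+i\mathcal R$. Consider a place of $\mathbb C(s,t)$ that is finite on $\mathcal R_{\mathbb C}$, and let $s_0,t_0$ be the images of $s,t$. The place sends no $K_g$, $g\in\Gamma$, to zero.

If $s_0\in S$, this is contradicted by (7) for a Möbius function $\phi$ with its zero at $s_0^*$ and its pole in $S\setminus\{s_0,s_0^*,t_0\}$. If $s_0\notin S$ and $t_0\in S$, it is contradicted by a $\phi$ with its zero at $t_0$ and its pole in $S$. So every such place is finite on $\mathcal O$. The finitely generated algebra $\mathcal O$ is thus integral over $\mathcal R_{\mathbb C}$, and it is a finite $\mathcal R_{\mathbb C}$-module.

For $z\in S_0$, the algebra $\mathcal R$ contains
$$k_z=(s^{-1}-\bar z)^\kappa(s-z)^{\kappa-b}(t-z)^b .$$
In $\mathcal O\otimes_{\mathcal R_{\mathbb C}}\mathcal O$, let primes mark the second factor. The equalities $k_z=k_z'$ and the grid property give the polynomial identity
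$$(s^{-1}-w)^\kappa(s'-z)^{b-\kappa}(t-z)^b=(s'^{-1}-w)^\kappa(s-z)^{b-\kappa}(t'-z)^b .$$
Comparing coefficients gives $s=s'$ and then $t=t'$. Thus $\xi\otimes1=1\otimes\xi$ for all $\xi\in\mathcal O$, and the tensor square of the module $\mathcal O/\mathcal R_{\mathbb C}$ is zero. A nonzero finite module has a nonzero cyclic quotient, hence a nonzero tensor square. So $\mathcal O=\mathcal R_{\mathbb C}$.

*Condition (ii) for $\mathcal R$.* The ring $\mathcal O/(\mathcal R\cap i\mathcal R)$ has a conjugation $\xi_1+i\xi_2\mapsto\xi_1-i\xi_2$, where $\xi_1,\xi_2\in\mathcal R$. We denote it by a bar. It fixes each $k_z$, so the grid property gives
$$(s^{-1}-w)^\kappa(\bar s-w)^{b-\kappa}(t-z)^b=(\bar s^{-1}-z)^\kappa(s-z)^{b-\kappa}(\bar t-w)^b. \tag{10}$$
The coefficient of $w^b$ yields $(t-z)^b=(\bar s^{-1}-z)^\kappa(s-z)^{b-\kappa}$. By Newton's identities, $b(t-s)^j=\kappa(\bar s^{-1}-s)^j$ for $j=1,2$. Since $\kappa\ne b$, we get $(t-s)^2=0$ in this ring. Q.E.D.

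We record two consequences, valid in the completion of $\mathcal R$ under any submultiplicative seminorm.

First, by (9) and the exponential series, *the average of $\exp(y\cdot\boldsymbol\lambda)$ over a sphere centered at $0$ is a positive scalar.*

Second, these exponentials can be approximated by kernels of atoms. For $\psi\in\mathcal U$ and small real $\epsilon$, put $\phi=1+\epsilon\psi/b$, $g_{\psi,\epsilon}=\phi^b$, and
$$Q_\epsilon=\phi^*(s)^{\kappa b}\phi(s)^{\kappa b-1}\big(\phi(s)+b^2(\phi(t)-\phi(s))\big),\qquad \tilde Q_\epsilon=Q_\epsilon K_{g_{\psi,\epsilon}} .$$
Both functions lie in $\mathcal O$ and are polynomial in $\epsilon$, because $\kappa b-1\ge b-\kappa$. Both satisfy (8), because $Q_\epsilon$ agrees with $K_{g_{\psi,\epsilon}}^b$ to first order along $s=t$. By Lemma 4.1 their coefficients lie in $\mathcal R$. Also $Q_0=1$ and $\tilde Q_\epsilon-Q_\epsilon=\epsilon\lambda(\psi)+O(\epsilon^2)$. Hence $Q_\epsilon$ is invertible in the completion for small $\epsilon$, and
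$$\big(\tilde Q_{1/k}\,Q_{1/k}^{-1}\big)^k\to\exp\lambda(\psi)\qquad(k\to\infty). \tag{11}$$

### B. Positive balanced measures

**Lemma 4.2:** Let $g\in\Gamma$, or let $g=g_{\psi,\epsilon}$ with $\epsilon$ sufficiently small in terms of $\psi$. Then there is a balanced finite measure $W\ge[g]$. ◊

**Proof.** Let $\mathcal T\subset\mathbb C(s,t)$ be the set of kernels of positive finite measures. It is closed under sums and products. Write $\xi\preceq\xi'$ if $\xi'-\xi\in\mathcal T$. We must show that $K_g\preceq C$ for a constant $C$.

*Step 1. There is $h\in\mathcal R\cap\mathcal T$ such that every $\xi\in\mathcal R$ satisfies $\xi\preceq Ch$ for some $C$.*

We use the Krivine–Kadison–Dubois theorem [11], [14, Ch. 5]. Let $\mathcal T'$ be a subsemiring of a commutative real algebra $\mathcal R'$. Suppose that $\mathcal T'$ contains $[0,\infty)$ and that $\mathcal R'=\mathbb R+\mathcal T'$. The theorem states that $\mathcal T'$ contains every element that is strictly positive under all homomorphisms $\chi:\mathcal R'\to\mathbb R$ with $\chi(\mathcal T')\ge0$.

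Take for $\mathcal R'$ the real algebra generated by the functions $x_g=K_g/(1+K_g)$, $g\in\Gamma$. Take for $\mathcal T'$ the semiring generated by these functions and $[0,\infty)$. The hypothesis holds because $1-x_g=x_{1/g}$.

Extend a given $\chi$ to a place $\mathbb C(s,t)\to\mathbb C\cup\{\infty\}$. After conjugation we may assume that the place fixes $i$. It sends each $K_g$, $g\in\Gamma$, into $[0,\infty]$. Let $s_0=s_1/s_2$ and $t_0=t_1/t_2$ be the images of $s$ and $t$, in homogeneous coordinates. Applying the place to the quotients $k_z/k_{z'}$ shows that
$$(s_2-\bar zs_1)^\kappa(s_1-zs_2)^{\kappa-b}(t_1-zt_2)^b$$
has constant argument for $z\in S_0\setminus\{s_0,s_0^*,t_0\}$. As in (10), the grid property then shows that $(t_1-zt_2)^b$ is proportional to $(\bar s_2-z\bar s_1)^\kappa(s_1-zs_2)^{b-\kappa}$. Therefore $t_0=s_0=s_0^*$. So $s_0\in\mathbb T$, and the image of $K_g$ is $|g(s_0)|^p$.

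For large $C$, the theorem now applies to $(C-\sum K_{\gamma_i})/\prod(1+K_{\gamma_i})$. Clearing denominators gives a product $h$ of factors $1+K_g$, $g\in\Gamma$, such that $K_{\gamma_i}h\preceq Ch$ for all $i$. Since $1\preceq h$, every product of $k$ of the $K_{\gamma_i}$ is $\preceq C^kh$. This proves Step 1.

*Step 2. A Banach algebra.*

Rescale $h$ so that $h^2\preceq h$. Put $|\xi|_h=\inf\{c>0\ ;\ \pm\xi\preceq ch\}$, and let $\mathcal A\supset\mathcal R$ be the set of rational functions on which this is finite. The identity
$$2(cc'h^2\pm\xi\xi')=(ch+\xi)(c'h\pm\xi')+(ch-\xi)(c'h\mp\xi')$$
shows that $\mathcal A$ is an algebra and that the seminorm $|\cdot|_h$ is submultiplicative.

Let $K=K_{g_{\psi,\epsilon}}$. For small $\epsilon$ we have $(1-Q_\epsilon)h\preceq h/2$, so
$$Kh=\tilde Q_\epsilon h+K(1-Q_\epsilon)h\preceq Ch+Kh/2 .$$
Thus $Kh\preceq 2Ch$. Since $1$ is dominated by a multiple of $h$, it follows that $K\in\mathcal A$. By (11), each $\exp(y\cdot\boldsymbol\lambda)$ lies in the closure $\overline{\mathcal T}$ of $\mathcal T\cap\mathcal A$ in the completion of $\mathcal A$.

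*Step 3. The element $h$ is dominated by a constant.*

Choose a smooth radial $\varrho\ge0$, supported in the open unit ball, with $\int\exp(y\cdot\boldsymbol\lambda)\varrho\,dy=1$. By Lemma 4.1, $h=\Pi(\boldsymbol\lambda)$ for a real polynomial $\Pi$. Integration by parts gives $h=\int\exp(y\cdot\boldsymbol\lambda)\,\Pi(-\nabla)\varrho\,dy$. For large $C'$ and a suitable scalar $C$, we thus have
$$C-2h=\int_{|y|\le1}\exp(y\cdot\boldsymbol\lambda)\,\big(C'-2\Pi(-\nabla)\varrho\big)\,dy\in\overline{\mathcal T}.$$
Pick $\xi\in\mathcal T\cap\mathcal A$ with $|C-2h-\xi|_h<1$. Then $C-h\succeq\xi\succeq0$. So every element of $\mathcal A$ is dominated by a constant. Q.E.D.

### C. Control of poles of high order

Balancing a measure introduces atoms with poles of high order, and so it introduces new directions in which $\Lambda$ can move. We now control these directions by a fixed finite set of them.

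Put $\vartheta(r)=\min(r^2,r^p)$. For $0\le c\le1$ we have $c^2\vartheta(r)\le\vartheta(cr)\le c^p\vartheta(r)$. For $v\ne0$, $\beta\in\mathbb C$ and $r>0$, define
$$\Theta(v,\beta,r)=\frac{|v+r\beta|^p-|v|^p-\mathbf 1_{r\le1}\,pr|v|^p\operatorname{Re}(\beta/v)}{\vartheta(r)} .$$
Taylor's formula and the inequality $\big||v|^p-|v'|^p\big|\le|v-v'|^p$ show that $\Theta$ is continuous in $(v,\beta)$, uniformly in $r$. They also give
$$|\Theta(v,\beta,r)|\le C\big(|v|^{p-2}|\beta|^2+|\beta|^p\big). \tag{12}$$
If $\beta\ne0$, the average of $\Theta(v,\zeta\beta,r)$ over $\zeta\in\mathbb T$ is bounded below by a positive number independent of $r$. Indeed, it is positive by strict subharmonicity of $|\cdot|^p$, and it has positive limits as $r\to0$ and $r\to\infty$.

For a linear functional $e$, put $\Theta_W(s,e,r)=\int\Theta(g(s),e(g),r)\,dW(g)$. If $W$ is balanced and $K_W\,e(1)=0$, the linear terms cancel, and
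$$J_W(\delta_s+re)-K_W=\vartheta(r)\,\Theta_W(s,e,r). \tag{13}$$

Let $\mathcal U_j\subset\mathcal U$ consist of the functions whose poles have order at most $j$. Given $\rho\ge1$, put
$$\|e\|_j=\max\{\rho^{-k}|e(\omega_z^k)|\ ;\ z\in S,\ 1\le k\le j\}.$$

**Lemma 4.3:** There are $\rho,j_0,C_0\ge1$ with the following property. For each $j\ge j_0$ there is a positive balanced finite measure $T_j$ on $\mathcal U_j$ such that
$$J_{T_j}(\delta_s+e)-K_{T_j}\ge\vartheta(\|e\|_j)-C_0\vartheta(\|e\|_{j_0})$$
for all $s\in\mathbb T$ and all functionals $e$ on $\mathcal U_j$ with $e(1)=0$. ◊

**Proof.** Fix $z\in S$ and write $\omega=\omega_z$. Lemma 4.2 gives a finite measure $W\ge\tau_0[\omega]$ with $\tau_0>0$ and $K_W=1$. Let $d\ge1$ be the largest pole order at $z$ among its atoms, and let $c_g$ be the coefficient of $\omega^d$ in $g$. For a prime $l>b$ and small $\epsilon>0$, put
$$Z=\frac1l\sum_{\zeta^l=1}[(1+\epsilon\zeta\omega)^b],\qquad \sigma=Z(W-[1]).$$
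Then $K_\sigma=0$. Let $\mathcal E\subset\mathcal U$ consist of the functions with pole order at most $d+b$ at $z$ and at most $d'$ elsewhere. We take $d'$ so large that $\mathcal E$ contains the atoms of $\sigma$. Let $\mathcal E'\subset\mathcal E$ be the hyperplane on which the order at $z$ is less than $d+b$. Give both spaces the supremum norm on $\mathbb T$.

Let $e^\circ$ be the functional that returns the coefficient of $\omega^{d+b}$, multiplied by $\nu\epsilon^{-b}$, where $|\nu|=1$. It vanishes on the atoms of $Z$, so
$$\Theta_\sigma(s,e^\circ,r)=\int\frac1l\sum_{\zeta^l=1}\Theta\big(g(s)(1+\epsilon\zeta\omega(s))^b,\ \nu\zeta^bc_g,\ r\big)\,dW(g).$$
Choose $l$ large and then $\epsilon$ small. The inner sums are then uniformly close to averages over $\mathbb T$. Some $c_g$ is nonzero, so the expression has a positive lower bound that is uniform in $s,\nu,r$. We also take $\epsilon$ so small that Lemma 4.2 gives a balanced finite measure $W'\ge Z$.

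By (13), $J_\sigma(\delta_s+e)\ge c\,\vartheta(\|e|_{\mathcal E}\|)$ whenever $e$ vanishes on $\mathcal E'$. By the continuity of $\Theta$, this persists with a smaller $c>0$ when $\|e|_{\mathcal E'}\|/\|e|_{\mathcal E}\|$ is small. In the remaining case we use (12). Thus, for every functional $e$ on $\mathcal E$,
$$J_\sigma(\delta_s+e)\ge c\,\vartheta(\|e|_{\mathcal E}\|)-C\vartheta(\|e|_{\mathcal E'}\|). \tag{14}$$

Now let $e$ be as in the statement, with $j$ large. For $0\le k\le j-d-b$, define $e_k(g)=\omega(s)^{-k}e(\omega^kg)$ on $\mathcal E$. Then $J_{[\omega^k]\sigma}(\delta_s+e)=J_\sigma(\delta_s+e_k)$. Since $\omega\mathcal E'\subset\mathcal E$, we have $\|e_k|_{\mathcal E'}\|\le\|e_{k-1}\|$. Put
$$\tau=\min(1,\tau_0,c/2C),\qquad T=W'+\sum_{k=0}^{j-d-b}\tau^k[\omega^k]\,\sigma .$$
The measure $T$ is balanced. It is positive, because $W\ge\tau[\omega]$ implies that the sum is at least $-Z$.

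Take $\rho\ge\tau^{-1/p}$. Take $j_0$ so large that $\mathcal U_{j_0}$ contains $\mathcal E$ and the atoms of $W'$. Summing (14), and applying (12) and (13) to $W'$, we get
$$J_T(\delta_s+e)-K_T\ge\frac c2\sum_k\tau^k\vartheta(\|e_k\|)-C\vartheta(\|e\|_{j_0}),$$
with constants independent of $j$. For $1\le i\le j$, the index $k=\max(0,i-d-b)$ satisfies $\tau^k\vartheta(\|e_k\|)\ge\vartheta(\rho^{-i}|e(\omega^i)|)$. It remains to choose $\rho$ and $j_0$ common to all $z\in S$, add the corresponding measures $T$, and rescale. Q.E.D.

### D. A continuous dictionary

Choose $\rho_1\ge2\rho$ so large that the discs $\{|\omega_z|\ge\rho_1\}$, $z\in S$, are disjoint. Let $\mathcal D$ be the compact set on which all $|\omega_z|\le\rho_1$.

Let $\mathcal P$ be the set of triples $(s,e,r)$ in which $s\in\mathbb T$, $r>0$, and $e$ is a functional on $\mathcal U$ with $e(1)=0$ and $\sup_j\|e\|_j=1$. Cauchy's estimates give $|e(g)|\le|S|\sup_{\mathcal D}|g|$. So each such $e$ extends to uniform limits on $\mathcal D$, in particular to the functions $\exp\psi_y$.

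Let $W_\infty$ be the image under $y\mapsto\exp\psi_y$ of the uniform measure on the unit sphere of $\mathbb R^{2n}$. By (9) it is balanced, and we scale it so that $K_{W_\infty}=1$.

**Lemma 4.4:** $\Theta_{W_\infty}\ge0$ on $\mathcal P$. For each $\eta>0$, it has a positive lower bound on the set of triples satisfying
$$\|e\|_{j_0}\ge\eta,\qquad 1+re(t)/s\in[0,\infty). \tag{15}$$
◊

**Proof.** Put $\Lambda=\delta_s+re$ and $\boldsymbol\psi=(\psi_1,\dots,\psi_n)$. The entire function $\Phi(\zeta)=\Lambda(\exp(\zeta\cdot\boldsymbol\psi))$ satisfies $\Phi(0)=1$ and $\sum\partial_j^2\Phi=\Phi$. Let $H(y)=|\Phi(\zeta(y))|^p$. Where $\Phi\neq0$, put $v_j=\partial_j\Phi/\Phi$. Then $\sum(\partial_jv_j+v_j^2)=1$, and differentiation gives
$$\begin{aligned}\Delta H&=p^2H\sum_j\big[\operatorname{Re}\partial_jv_j+(\operatorname{Re}v_j)^2+(1-p)(\operatorname{Im}v_j)^2\big]\\&=p^2H\Big[1+(2-p)\sum_j(\operatorname{Im}v_j)^2\Big].\end{aligned}$$

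Let $\chi$ be smooth, convex and zero near $0$. Then $\chi(H)$ is smooth, and $(\Delta-p^2)\chi(H)\ge\chi'(H)(\Delta-p^2)H$. Apply Green's formula for $p^2-\Delta$ on the unit ball, with pole at $0$, and let $\chi$ tend to the identity. The boundary measure is uniform and reproduces the solutions $\exp(y\cdot\boldsymbol\lambda)$, so it is the measure that defines $W_\infty$. With $\mathcal G>0$ denoting the Green function, we obtain
$$J_{W_\infty}(\Lambda)-1\ge p^2(2-p)\int_{|y|<1,\ H\ne0}\mathcal G\,H\sum_j(\operatorname{Im}v_j)^2\,dy. \tag{16}$$
Together with (13), this proves the first assertion.

Suppose that $\Theta_{W_\infty}\to0$ along a sequence satisfying (15). Pass to a subsequence converging to $(s,e,r)$, weakly in $e$, with $r\in[0,\infty]$. Then $e\ne0$ and $e(t)/s$ is real. The function $\Psi(\zeta)=e(\exp(\zeta\cdot\boldsymbol\psi))$ is the locally uniform limit of the corresponding functions along the sequence. It vanishes at $0$ and is not identically zero. There are three cases.

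If $r=\infty$, then $\Theta_{W_\infty}$ tends to a positive multiple of the integral of $|\Psi(\zeta(y))|^p$ over the sphere. This is positive by the maximum principle, a contradiction.

If $0<r<\infty$, Fatou's lemma and (16) show that the limiting $v_j$ are real near $0$. Being holomorphic, they are constant. Thus $\Phi=\exp(\zeta\cdot v)$ with $v\in\mathbb R^n$. So $\Lambda$ is multiplicative on $\mathcal U$ and real on the $\psi_j$, which means that $\Lambda=\delta_{s'}$ with $s'\in\mathbb T$. By (15), $s'=s$. Hence $e=0$, a contradiction.

If $r=0$, divide (16) by $r^2$ along the sequence and apply Fatou's lemma. All first derivatives of $\Psi(\zeta)\exp(-\zeta\cdot\boldsymbol\psi(s))$ are then real, so $\Psi=(\zeta\cdot v)\exp(\zeta\cdot\boldsymbol\psi(s))$ with $v\in\mathbb R^n$. Thus $e$ is a derivation at the point $s$, and $e(t^{-1})=\overline{e(t)}$. It follows that $0=e(t\cdot t^{-1})=2\operatorname{Re}(e(t)/s)$. So $e(t)=0$, and again $e=0$. Q.E.D.

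### E. Passing to a finite dictionary

**Lemma 4.5:** $\Theta_{W_\infty}$ is a uniform limit on $\mathcal P$ of functions $\Theta_W$, where $W$ is a positive balanced finite measure. ◊

**Proof.** For a signed finite measure $V$, define
$$\operatorname{cost}(V)=\int\max\big(1,\sup_{\mathcal D}|g|\big)^2\max\big(1,\sup_{\mathbb T}|1/g|\big)^2\,d|V|(g).$$
The cost is submultiplicative, and $|K_V(1,1)|\le\operatorname{cost}(V)$. By (12), $|\Theta_V|\le C\operatorname{cost}(V)$ on $\mathcal P$.

Take balanced finite measures $W_i\ge[\gamma_i]$ from Lemma 4.2, and let $\beta$ be their largest cost. For $\xi\in\mathcal R$, let $|\xi|_*$ be the infimum of $\sum|c_I|\beta^{|I|}$ over all real representations $\xi=\sum c_IK_{\gamma^I}$, where $I$ runs over multi-indices. This is a submultiplicative seminorm, and $|\xi(1,1)|\le|\xi|_*$. It has the following property.

(∗) If $|\xi|_*<\eta$, there are a positive finite measure $V$ and a real $c$ such that $K_V=\xi+c$, $\operatorname{cost}(V)<\eta$ and $|c|<2\eta$.

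To see this, start from $\sum c_I[\gamma^I]$ and replace each term having $c_I<0$ by $|c_I|\big(\prod W_i^{I_i}-[\gamma^I]\big)$. This changes the kernel by a constant. Evaluation at $(1,1)$ bounds that constant.

Let $\eta>0$. Approximate $W_\infty$ by a Riemann sum. In it, replace each $\exp\psi_y$ by the atom $(g_{\psi_y,1/k})^k$ with $k$ large, and call the result $V_0$. By the continuity of $\Theta$, we can arrange that $|\Theta_{V_0}-\Theta_{W_\infty}|<\eta$ on $\mathcal P$. By (11), we can also arrange that
$$K_{V_0}=\xi/Q,\qquad |\xi Q^{-1}-1|_*<\eta,$$
where $\xi,Q\in\mathcal R$ and $Q$ is invertible in the completion under $|\cdot|_*$.

Put $\eta'=\min(1/2,\eta/\operatorname{cost}(V_0))$. Choose $Q'\in\mathcal R$ so close to $Q^{-1}$ that $|\xi Q'-1|_*<\eta$ and $|QQ'-1|_*<\eta'$. Apply (∗) to $QQ'-1$ and add $(1-c)[1]$. This gives a positive $V_1$ with $K_{V_1}=QQ'$ and $\operatorname{cost}(V_1-[1])<3\eta'$. Apply (∗) to $1-\xi Q'$ to get $V_2$.

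Since $K_{V_0V_1}=\xi Q'$, the positive measure $W=V_0V_1+V_2$ is balanced. Finally, $\operatorname{cost}(W-V_0)<4\eta$, so $|\Theta_W-\Theta_{W_\infty}|\le C\eta$ on $\mathcal P$. Q.E.D.

**End of the proof of Proposition 3.2.** Choose $\eta>0$ with $C_0\eta^p\le1/2$. By Lemma 4.4 there is $C_1>0$ such that $C_1\Theta_{W_\infty}\ge C_0$ under (15). By Lemma 4.5 choose $W$ with $C_1|\Theta_W-\Theta_{W_\infty}|\le1/4$. Take $j\ge j_0$ so large that $\mathcal V=\mathcal U_j$ contains the atoms of $W$, and put
$$W^\sharp=T_j+C_1W .$$
This is a positive balanced finite measure, and $J_{W^\sharp}(\delta_s)=K_{W^\sharp}>0$ for all $s\in\mathbb T$.

Let $\Lambda$ be a functional on $\mathcal V$ with $\Lambda(1)=1$ that is not evaluation at a point of $\mathbb T$. Choose $s\in\mathbb T$ with $\Lambda(t)/s\ge0$, and write $\Lambda=\delta_s+re$ with $r>0$ and $\|e\|_j=1$. Extend $e$ by zero on the remaining basis elements of $\mathcal U$, so that $(s,e,r)\in\mathcal P$. Lemma 4.3 and (13) give
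$$\frac{J_{W^\sharp}(\Lambda)-K_{W^\sharp}}{\vartheta(r)}\ge\frac34-C_0\|e\|_{j_0}^p+C_1\Theta_{W_\infty}(s,e,r).$$
If $\|e\|_{j_0}<\eta$, the right side is at least $1/4$. Otherwise (15) holds, and it is at least $3/4$.

Divide $W^\sharp$ by $K_{W^\sharp}$ and absorb the $p$-th roots of the weights into the atoms. By homogeneity we obtain (3), with the stated equality case whenever $\Lambda(1)\ne0$. If equality holds and $\Lambda(1)=0$, then all $\Lambda(g_j)=0$. Every $\delta_1+c\Lambda$, $c\in\mathbb C$, is then an equality case, so it belongs to the bounded set $\{\delta_s\}$. Hence $\Lambda=0$. Q.E.D. ◊

## V. Conclusions

We have determined how far the equivalence of [1] extends to complex frames. For $0\le p<1$, the signals with given coefficient magnitudes can be realized as the solution set of a finite, linearly constrained $\ell^p$ problem exactly when $p$ is a nonzero rational. In that case the size of the dictionary is linear in the number of frame vectors, as it is for real frames. Our proof uses compactness and gives no explicit bound on $L(p)$. Its least possible value is unknown even for $p=1/2$.
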